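\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\epsilon}
\newcommand{\lest}{\le_{\mathrm{st}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Convergent Expectation Propagation with One Sample per Site}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian expectation propagation (EP) for a posterior proportional to $\mathcal N(x;0,I)\prod_{i\le n}e^{-\ell_i(x)}$ on $\R^d$. The usual iteration can oscillate or diverge, and its convergent double-loop replacements use exact moments and come without rates. We propose \emph{lagged EP}, a single-loop method that combines running estimates of the sites with a damped update of the global approximation, and draws one sample per site per iteration. For bounded $\ell_i$ it matches all EP moments to accuracy $\eps$ in $\tilde{\mathcal O}(\eps^{-4})$ iterations, or $\mathcal O(\eps^{-2})$ with exact moments. For convex $\ell_i$ with $0\le\ell_i\le w(1+\|x\|^2)$ it does so in $\mathrm{poly}(n,d,w,1/\eps)$ iterations. Under this growth bound alone, we show that EP may have no fixed point. The method then solves, again in polynomially many iterations, the EP equations in which each tilted distribution is mixed with an arbitrarily small fraction of its cavity. We assume neither smoothness of the sites nor stability of the iterates.
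\end{abstract}

\section{Introduction}

We consider the approximation of
\begin{equation}\label{eq:target}
\pi(x)\;\propto\;q_0(x)\prod_{i=1}^n e^{-\ell_i(x)},\qquad q_0=\mathcal N(0,I_d),
\end{equation}
by a Gaussian $q$. Expectation propagation \citep{Minka2001} replaces each \emph{site} $e^{-\ell_i}$ by the exponential of a quadratic. Removing this factor from $q$ gives the $i$th \emph{cavity}, and multiplying the cavity by the true site gives the $i$th \emph{tilted distribution}. A fixed point is a choice of quadratics for which every tilted distribution has the same first two moments as $q$.

We ask whether an approximate fixed point can be reached with a guaranteed polynomial number of moment evaluations, or of samples, of tilted distributions. Three families of models show the range of the question.

\paragraph{Example 1 (Outliers and label noise).}
In the clutter problem of \citet{Minka2001}, each likelihood is a Gaussian bump plus a positive constant. This is a standard example on which EP fails to converge. For a linear classifier with flip probability $\pi_0<1/2$, the likelihood is $\pi_0+(1-2\pi_0)\mathbf 1\{y_ia_i^\top x>0\}$. In both cases $\ell_i$ is bounded and nonconvex. In the second it is discontinuous.

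\paragraph{Example 2 (Log-concave likelihoods).}
Logistic and probit classification, including their Gaussian-process versions, have convex $\ell_i$ of at most quadratic growth. So does regression with Laplace noise.

\paragraph{Example 3 (Heavy tails and loopy graphs).}
Student-$t$ likelihoods belong to neither class, and are known to cause trouble for EP \citep{Jylanki2011}. Continuous Markov random fields may likewise mix convex and nonconvex factors. With a fully factorized $q$, EP on such a model is loopy belief propagation with messages projected onto Gaussians.

\paragraph{Convergent EP: state of the art.}
Fixed points of EP are stationary points of a Bethe-type free energy \citep{Minka2001,Heskes2002,Opper2005}. This energy is a difference of convex (DC) functions. \citet{Heskes2002} and \citet{Opper2005} used that fact to build double-loop methods, in the manner of the concave--convex procedure of \citet{Yuille2002}. \citet{Seeger2011} gave a faster scheme, and \citet{HL2011} a constrained one for spike-and-slab priors. These methods rely on exact moments, and their guarantees are asymptotic. \citet{Dehaene2018} analyse EP in the large-data limit, where it behaves like Newton's method.

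When moments are estimated by sampling \citep{Barthelme2014,Vehtari2020}, the nonlinear map from moments to natural parameters turns noise into bias. \citet{Hasenclever2017} and \citet{So2024} designed natural-gradient updates that work well with very few samples, but gave no global complexity bound.

For discrete belief propagation, \citet{Shin2014} asked whether approximate fixed points can be computed in polynomial time, and showed that they can for sparse binary models. We know of no such result for EP, even with exact moments.

\paragraph{Damping and momentum.}
Our starting point is an idea of \citet{Chayti2025} for stochastic DC programs. They feed a momentum estimate into the convex subproblem and move only a small fraction of the way to its solution. The target of the estimate then drifts slowly enough that a constant batch suffices.

Two obstacles stand between that argument and EP. The gradient of the free energy has no unbiased oracle, because it is defined through an inverse moment map. Also, the energy lives on an open cone, where this inverse can be badly conditioned or undefined. We track the inverse by stochastic approximation and control it in the Fisher metric of the current iterate.

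\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item We propose \textbf{lagged EP} (Algorithm~\ref{alg}). It has a single loop, uses one sample per site per iteration, and has a computable stopping rule.
\item For \textbf{bounded sites}, it finds an $\eps$-approximate EP fixed point in $\tilde{\mathcal O}(\eps^{-4})$ iterations, or $\mathcal O(\eps^{-2})$ with exact moments (Theorems~\ref{thm:main} and~\ref{thm:exact}). The constants are polynomial in $n$, $d$ and the largest ratio between two values of a site.
\item For \textbf{log-concave sites} with $0\le\ell_i\le w(1+\|x\|^2)$, it finds such a point in $\mathrm{poly}(n,d,w,1/\eps)$ iterations (Theorem~\ref{thm:convex}).
\item One site from each of these classes can already leave EP with \textbf{no fixed point} (Proposition~\ref{prop:none}). For \textbf{arbitrary sites} of quadratic growth, we therefore mix each tilted distribution with a fraction $\gamma$ of its cavity. The rates of Theorems~\ref{thm:main} and~\ref{thm:exact} hold for the resulting equations, with constants polynomial in $n,d,w,1/\gamma$. Lemma~\ref{lem:criteria} states what this implies for the unmodified equations.
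\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $X$ denotes a standard exponential variable, and $\lest$ denotes stochastic domination. The history before the samples of iteration $t$ is $\mathcal F_t$.

\section{Setup and convergence criteria}

\subsection{Problem and assumptions}

Fix a partition of the coordinates into blocks, and let $\Pi$ keep the block-diagonal part of a matrix. A single block gives full-covariance EP, and singletons give fully factorized EP. Any Gaussian prior that factorizes over the blocks reduces to $q_0$ by an affine change of variables.

Let $\Q$ be the space of polynomials $h^\top x-\frac12x^\top\Lambda x$, modulo constants, with $\Lambda$ symmetric and block diagonal. Let $\Theta\subset\Q$ be the cone where $\Lambda\succ0$. For $\theta\in\Theta$, write $q_\theta=\mathcal N(m,\Sigma)\propto e^{\theta}$, let $\E_\theta$ be the expectation under $q_\theta$, and put $z_\theta(x):=\Sigma^{-1/2}(x-m)$. The prior has parameter $\theta^0=-\frac12\|x\|^2$.

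The Fisher inner product on $\Q$ is $\langle f,g\rangle_\theta:=\Cov_\theta(f,g)$. With $z=z_\theta$ and $B$ symmetric,
\begin{equation}\label{eq:fisher}
\|b^\top z+z^\top Bz\|_\theta^2=\|b\|^2+2\|B\|_F^2 .
\end{equation}
To a point $x$ we associate the element of $\Q$
\[
K_\theta(x):\quad y\mapsto z(x)^\top z(y)+\tfrac12\,z(y)^\top\bigl(\Pi[z(x)z(x)^\top]-I\bigr)z(y).
\]
By~\eqref{eq:fisher}, for all $f\in\Q$,
\begin{equation}\label{eq:kernel}
\langle K_\theta(x),f\rangle_\theta=f(x)-\E_\theta f,\qquad \|K_\theta(x)\|_\theta\le\|z_\theta(x)\|^2+\sqrt d .
\end{equation}

\begin{assumption}[Quadratic growth]\label{as:growth}
Each $\ell_i$ is measurable and $0\le\ell_i(x)\le w(1+\|x\|^2)$, where $w\ge1$.
\end{assumption}
\begin{assumption}[Bounded sites, optional]\label{as:bounded}
$0\le\ell_i\le w$ for every $i$.
\end{assumption}
\begin{assumption}[Log-concave sites, optional]\label{as:convex}
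Every $\ell_i$ is convex.
\end{assumption}

Assumption~\ref{as:growth} is in force throughout. Its lower bound holds after rescaling whenever the likelihoods are bounded above. For a cavity $c\in\Theta$ and $\gamma\in[0,1]$, define
\[
Z_i(c):=\E_c\,e^{-\ell_i},\qquad p_{i,c}:=q_c\,e^{-\ell_i}/Z_i(c),\qquad p^\gamma_{i,c}:=(1-\gamma)\,p_{i,c}+\gamma\,q_c .
\]
We access the sites only through samples from the tilted distributions $p_{i,c}$, or through their first two moments.

\subsection{Convergence criteria}

Site parameters $\lambda=(\lambda_1,\dots,\lambda_n)\in\Q^n$ determine $\theta=\theta^0+\sum_i\lambda_i$ and the cavities $c_i=\theta-\lambda_i$. We call $\lambda$ \emph{proper} if $\theta$ and all $c_i$ lie in $\Theta$. The \emph{moment residual} of a proper $\lambda$ is
\[
R_\gamma(\lambda):=\max_i\ \sup_{\|f\|_\theta\le1}\bigl|\E_{p^\gamma_{i,c_i}}f-\E_\theta f\bigr|
=\max_i\Bigl(\|\E z_\theta\|^2+\tfrac12\bigl\|\Pi[\E z_\theta z_\theta^\top]-I\bigr\|_F^2\Bigr)^{1/2},
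\]
where the last two expectations are under $p^\gamma_{i,c_i}$. Thus $R_0$ is the mismatch in the EP equations, measured in units of the standard deviations of $q_\theta$. It vanishes exactly at EP fixed points. The next result explains why we also need $R_\gamma$ for $\gamma>0$.

\begin{proposition}[EP may have no fixed point]\label{prop:none}
Let $d=1$, $\ell_1(x)=2|x|$ and $\ell_2(x)=5\cdot\mathbf 1\{|x|<1\}$. Then EP has no fixed point. This remains true if improper cavities are allowed whenever the tilted distributions are normalizable.
\end{proposition}

The proof is in Appendix~\ref{app:none}. The EP energy is bounded below when the likelihoods are bounded above \citep{Minka2001}. The proposition shows that this does not guarantee a fixed point.

\begin{lemma}[Comparison with the EP equations]\label{lem:criteria}
Let $\gamma\le1/2$ and $R_\gamma(\lambda)\le\eps\le1$. Let $v$ be a unit vector supported on one block, and put $g:=v^\top z_\theta$. Then, for every $i$,
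\[
|\E_{p_{i,c_i}}g|\le2\eps+4\sqrt\gamma,\qquad
-3\eps-2\gamma\,\E_{c_i}g^2\;\le\;\E_{p_{i,c_i}}g^2-1\;\le\;3\eps+2\gamma .
\]
\end{lemma}

\begin{proof}
Under the mixture, $|\E g|\le\eps$ and $|\E g^2-1|\le\sqrt2\,\eps$. Hence $\gamma\E_{c_i}g^2\le4$ and $\gamma|\E_{c_i}g|\le2\sqrt\gamma$. Subtract the contribution of the cavity and divide by $1-\gamma\ge1/2$.
\end{proof}

So a small $R_\gamma$ always matches the tilted means and bounds the tilted second moments from above. A second moment can fall short only in a direction where that of the cavity is of order $1/\gamma$. This can be checked from the output in closed form.

\section{Algorithm}

\subsection{Lagged EP}

\begin{algorithm}[ht]
\caption{Lagged expectation propagation}\label{alg}
\begin{algorithmic}[1]
\Require mixing weight $\gamma$; momentum parameter $\alpha$; step length $\delta$; threshold $\rho$; warm-up length $T_0$.
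\State Start from the prior $\theta^0$, with $\lambda_i^0=0$ for all $i$.
\For{$t=0,1,\dots$}
\State $\gamma_t=\max\{\gamma,\,1-t/T_0\}$.
\State \emph{Product of the sites:} $\tilde\theta^t=\theta^0+\sum_i\lambda_i^t$.
\State If $t\ge T_0$ and $\|\tilde\theta^t-\theta^t\|_{\theta^t}\le\rho$, \Return $\lambda^t$.
\State \emph{Site update:} for each $i$, draw $x_i^t\sim p^{\gamma_t}_{i,\,\theta^t-\lambda_i^t}$ and set $\lambda_i^{t+1}=\lambda_i^t+\alpha K_{\theta^t}(x_i^t)$.
\State \emph{Damped step:} $\theta^{t+1}=\theta^t+\eta_t(\tilde\theta^t-\theta^t)$, with $\eta_t=0$ if $t<T_0$ and $\eta_t=\delta/\|\tilde\theta^t-\theta^t\|_{\theta^t}$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

Ordinary EP keeps the global approximation equal to the prior times the approximate sites. Algorithm~\ref{alg} lets it lag behind that product, and forms the cavities from the lagged parameter $\theta^t$. A run that meets an improper cavity counts as a failure. When exact moments are available, $K_{\theta^t}(x_i^t)$ is replaced by its conditional mean.

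\subsection{Discussion of the algorithm}

\paragraph{Why the lag.}
With $\theta^t$ frozen, the sites decouple. Each performs stochastic natural-gradient descent on its own convex problem, whose solution is the cavity that reproduces the moments of $q_{\theta^t}$. These solutions together determine the gradient of the free energy. Damping keeps them almost still from one iteration to the next.

\paragraph{Warm-up.}
At $\gamma_0=1$ the exact solution is $\lambda_i=0$. Lowering $\gamma_t$ gradually keeps every estimate near its target from the first iteration, so no large initial batch is needed.

\paragraph{Relation to earlier methods.}
Without lag or mixing, the site update is essentially EP-$\eta$ of \citet{So2024}. The method of \citet{Hasenclever2017} also has an auxiliary global parameter, which it resets periodically. Our damped step is a natural-gradient step of the kind used by \citet{Khan2017} in variational inference, normalized as in \citet{Cutkosky2020}. The mixture is borrowed from defensive importance sampling \citep{Hesterberg1995}. The two time scales resemble gradient descent ascent \citep{Lin2020}, whose analysis needs global smoothness constants that the EP energy lacks.

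\section{Analysis: conditioning, tracking, and descent}

We treat two regimes together, with the following constants.
\[
\begin{array}{lllll}
\text{General sites:}&\gamma\in(0,\tfrac12],&\omega:=\gamma,&\Delta:=nw(1+d),&U:=w(1+S);\\[2pt]
\text{Bounded sites (Assumption~\ref{as:bounded}):}&\gamma=0,&\omega:=e^{-w},&\Delta:=nw,&U:=w.
\end{array}
\]
In both regimes,
\[
S:=8\Delta+4d,\qquad N:=U/\omega,\qquad \kappa:=10^4N^4,\qquad \sigma:=100\,dN^2 .
\]
For bounded sites $p_{i,c}\ge e^{-w}q_c$. Hence in both regimes, for all $\gamma'\in[\gamma,1]$, $c\in\Theta$ and $f\in\Q$,
\begin{equation}\label{eq:minor}
p^{\gamma'}_{i,c}\ge\omega\,q_c,\qquad
H^{\gamma'}_{i,c}[f]:=(1-\gamma')\Var_{p_{i,c}}f+\gamma'\Var_cf\;\ge\;\omega\|f\|_c^2 .
\end{equation}
We use five facts about Gaussians, proved in Appendix~\ref{app:gauss}.

\begin{lemma}[Gaussian geometry]\label{lem:gauss}
Let $\theta,c\in\Theta$ and $\theta',f\in\Q$.
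\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $s:=\|\theta'-\theta\|_\theta\le1/4$, then $\theta'\in\Theta$, and $\|\cdot\|_{\theta'}$ and $\|\cdot\|_\theta$ agree up to a factor $1+3s$.
\item In that case $\E_{\theta'}g\le2\E_\theta g$ for every $g(x)=\|Mx+b\|^2$ with $M$ block diagonal.
\item If $\Pi[\E_cz_\theta z_\theta^\top]\preceq aI$ with $a\ge1$, then $\|f\|_c\le\sqrt5\,a\|f\|_\theta$.
\item If $\KL(q_c\|q_\theta)\le k$, then (iii) applies with $a=4k+2$, and $\E_c\|z_\theta\|^2\le4k+2d$.
\item If $p\le e^uq_\theta$ and $x\sim p$, then $|f(x)-\E_\theta f|\lest4(u+1+X)\|f\|_\theta$.
\end{enumerate}
\end{lemma}

\subsection{The free energy}

For $\theta\in\Theta$ and $\gamma'\in[\gamma,1]$, consider the site objective
\[
\varphi_i(c;\theta,\gamma'):=\KL(q_\theta\|q_c)+(1-\gamma')\log Z_i(c),\qquad c\in\Theta .
\]
Its derivative in $c$ along $f$ is $\E_{p^{\gamma'}_{i,c}}f-\E_\theta f$, and its Hessian is $H^{\gamma'}_{i,c}$. Define
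\[
F(\theta):=\KL(q_\theta\|q_0)-\sum_i\min_c\varphi_i(c;\theta,\gamma).
\]

\begin{lemma}[Matched cavities]\label{lem:energy}
The function $\varphi_i(\cdot\,;\theta,\gamma')$ has a unique minimizer $c_i^*(\theta,\gamma')$, which is smooth in both arguments. If $\E_\theta\|x\|^2\le S$, then $\KL(q_\theta\|q_{c_i^*})\le N$. Put $\lambda_i^*:=\theta-c_i^*$ and $\mathcal T(\theta):=\theta^0+\sum_i\lambda_i^*(\theta,\gamma)$. Then
\[
F(\theta)\ge\KL(q_\theta\|q_0),\qquad F(\theta^0)\le\Delta,\qquad F'(\theta)[v]=-\langle\mathcal T(\theta)-\theta,\,v\rangle_\theta .
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\log Z_i(c)\ge-\E_\theta\ell_i-\KL(q_\theta\|q_c)$, so
\[
\varphi_i(c)\ge\gamma'\KL(q_\theta\|q_c)-\E_\theta\ell_i .
\]
For bounded sites we also have $\varphi_i(c)\ge\KL(q_\theta\|q_c)-w$. The sublevel sets of $c\mapsto\KL(q_\theta\|q_c)$ are compact subsets of $\Theta$, so a minimizer exists in both regimes. It is unique and smooth by~\eqref{eq:minor} and the implicit function theorem.

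Taking $c=\theta$ shows that $\min\varphi_i\le0$. The two lower bounds on $\varphi_i$ then give $\KL(q_\theta\|q_{c_i^*})\le N$, and $-\E_\theta\ell_i\le\min\varphi_i\le0$ gives both bounds on $F$. Finally, the derivative of $\KL(q_\theta\|q_c)$ in $\theta$ along $v$ is $\langle\theta-c,v\rangle_\theta$. The envelope theorem yields the formula for $F'$.
\end{proof}

\begin{remark}[DC structure]
Let $\mathcal H$ be the negative entropy of $q_\theta$, a convex function of its moments. Then $F+n\mathcal H$ is convex in the moments, so $F$ is DC. At $\gamma=0$ it is the usual EP free energy. The point $\tilde\theta^t$ solves the convex subproblem $\min_q\{\KL(q\|q_0)-\E_q\sum_i\lambda_i^t\}$, in which the site terms are linearized using the current estimates. Since $F$ has compact sublevel sets, it has a stationary point. There $\mathcal T(\theta)=\theta$, so $R_\gamma=0$ is attained in both regimes.
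\end{remark}

\subsection{Conditioning of the site problems}

Although $\ell_i$ is only measurable, the site problem is well conditioned near its solution, in the metric of $q_\theta$.

\begin{lemma}[Conditioning]\label{lem:cond}
Let $\E_\theta\|x\|^2\le S$, $\gamma'\in[\gamma,1]$, $c^*=c_i^*(\theta,\gamma')$ and $\|c-c^*\|_\theta\le1/\kappa$. Then $\|c-c^*\|_{c^*}\le1/4$, the cavity $c$ lies in $\Theta$, and:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\kappa^{-1}\|f\|_\theta^2\le H^{\gamma'}_{i,c}[f]\le\kappa\|f\|_\theta^2$ for all $f\in\Q$;
\item $\|K_\theta(x)\|_\theta\lest\sigma(1+X)$, both for $x\sim p_{i,c}$ and for $x\sim q_c$;
\item $\|\partial_\theta\lambda_i^*[v]\|_\theta\le\kappa\|v\|_\theta$ for all $v\in\Q$, and $\|\partial_{\gamma'}\lambda_i^*\|_\theta\le4\kappa\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
The mixture has the moments of $q_\theta$ and dominates $\omega q_{c^*}$, so the cavity cannot be much wider than $q_\theta$. By Lemma~\ref{lem:energy}, it cannot be much narrower. The tilted density may exceed that of the cavity by an exponentially large factor. Quadratics have exponential tails under a Gaussian, so only the logarithm of this factor enters their moments. Appendix~\ref{app:cond} gives the full proof.
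\end{proof}

\subsection{Tracking recursion}

Given $\eps\in(0,1]$ and $\alpha\in(0,1/\kappa]$, we fix
\begin{equation}\label{eq:params}
\rho=\frac{\eps}{8\kappa},\qquad r=\frac{\rho}{8n},\qquad \delta=\frac{\alpha r}{40\kappa^2},\qquad
T_0=\Bigl\lceil\frac\sigma\delta\Bigr\rceil,\qquad T=T_0+\Bigl\lceil\frac{2\Delta}{\delta\rho}\Bigr\rceil .
\end{equation}
In particular, $\delta\le1/100$ and $5\kappa\delta=\alpha r/(8\kappa)\le r$. The tracking errors are
\[
e_i^t:=\lambda_i^t-\lambda_i^*(\theta^t,\gamma_t),\qquad Y_i^t:=\|e_i^t\|_{\theta^t}.
\]
Call iteration $t$ \emph{good} if $F(\theta^t)\le\Delta$ and $Y_i^t\le r$ for every $i$. Iteration $0$ is good, with $Y_i^0=0$.

\begin{lemma}[Tracking]\label{lem:track}
Suppose that iteration $t$ is good and does not return. Then its cavities are proper. Write $K:=K_{\theta^t}(x_i^t)$ and $W:=\|e_i^t+\alpha K\|_{\theta^t}$. Conditionally on $\mathcal F_t$, we have $\|K\|_{\theta^t}\lest\sigma(1+X)$, and
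\begin{align}
\bigl\|e_i^t+\alpha\E[K\mid\mathcal F_t]\bigr\|_{\theta^t}&\le(1-\alpha/\kappa)\,Y_i^t,\label{eq:contract}\\
Y_i^{t+1}&\le Y_i^t+(1+3\delta)(W-Y_i^t)+\frac{\alpha r}{8\kappa}.\label{eq:track}
\end{align}
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:energy} and~\ref{lem:gauss}(iv) give $\E_{\theta^t}\|x\|^2\le S/2$. The cavity is $c_i^*-e_i^t$ and $r\le1/\kappa$, so Lemma~\ref{lem:cond} applies on the segment joining it to $c_i^*$. This gives properness and the tail bound.

By~\eqref{eq:kernel}, $\E[K\mid\mathcal F_t]$ is the gradient of $\varphi_i$ at the cavity, for the inner product $\langle\cdot,\cdot\rangle_{\theta^t}$. This gradient vanishes at $c_i^*$. Hence $\E[K\mid\mathcal F_t]=-Me_i^t$, where $M$ is the average Hessian on the segment. It is self-adjoint with spectrum in $[1/\kappa,\kappa]$, which proves~\eqref{eq:contract}.

We next bound the drift of the target. By Lemma~\ref{lem:gauss}(ii), $\E_\theta\|x\|^2\le S$ for every $(\theta,\gamma')$ on the segment from $(\theta^t,\gamma_t)$ to $(\theta^{t+1},\gamma_{t+1})$. During the warm-up only $\gamma'$ moves, by at most $\delta/\sigma$. Afterwards only $\theta$ moves, by $\delta$. Integrating Lemma~\ref{lem:cond}(c) and using Lemma~\ref{lem:gauss}(i), we get in both cases
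\begin{equation}\label{eq:drift}
\|\lambda_i^*(\theta,\gamma')-\lambda_i^*(\theta^t,\gamma_t)\|_{\theta^t}\le4\kappa\delta
\end{equation}
along the segment. Therefore $Y_i^{t+1}\le(1+3\delta)(W+4\kappa\delta)$. Since $3\delta Y_i^t+4\kappa\delta(1+3\delta)\le5\kappa\delta$, this gives~\eqref{eq:track}.
\end{proof}

The proof shows that $\lambda_i^{t+1}=(I-\alpha M)\lambda_i^t+\alpha M\lambda_i^*+\alpha\cdot(\text{centred noise})$. The site parameter is thus a momentum estimate of $\lambda_i^*$ with an operator-valued weight.

\subsection{Descent inequality}

\begin{lemma}[Descent]\label{lem:descent}
If iteration $t\ge T_0$ is good and does not return, then $F(\theta^{t+1})\le F(\theta^t)-\delta\rho/2$.
\end{lemma}

\begin{proof}
Write $\theta=\theta^t$, $u=\tilde\theta^t-\theta$, $v=u/\|u\|_\theta$ and $\theta_s=\theta+sv$ for $s\in[0,\delta]$. Then $\|u\|_\theta>\rho$, and
\[
\mathcal T(\theta_s)-\theta_s=u+\xi_s,\qquad \xi_s:=\sum_i\bigl(\lambda_i^*(\theta_s,\gamma)-\lambda_i^t\bigr)-sv .
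\]
By~\eqref{eq:drift}, $\|\xi_s\|_\theta\le n(r+4\kappa\delta)+\delta\le2nr=\rho/4$. The norms at $\theta$ and $\theta_s$ agree up to a factor $1.1$, so Lemma~\ref{lem:energy} gives
\[
\frac{d}{ds}F(\theta_s)=-\|u\|_\theta\|v\|_{\theta_s}^2-\langle\xi_s,v\rangle_{\theta_s}\le-\frac{\rho}{1.21}+\frac{1.21\,\rho}{4}\le-\frac\rho2 .\qedhere
\]
\end{proof}

\subsection{Convergence rates}

\begin{lemma}[Residual at termination]\label{lem:stop}
If the algorithm returns at a good iteration, its output is proper and has $R_\gamma\le\eps$.
\end{lemma}

\begin{proof}
Write $\theta=\theta^t$ and $\hat\theta=\tilde\theta^t$. The output has global parameter $\hat\theta$ and cavities $\hat c_i=\hat\theta-\lambda_i^t$. We have $\|\hat\theta-\theta\|_\theta\le\rho$ and $\|\hat c_i-c_i^*\|_\theta\le\rho+r\le2\rho\le1/\kappa$, so all of these lie in $\Theta$. Let $\|f\|_{\hat\theta}\le1$, so that $\|f\|_\theta\le2$. Lemmas~\ref{lem:cond}(a) and~\ref{lem:gauss}(i) give
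\begin{equation}\label{eq:final}
\bigl|\E_{p^\gamma_{i,\hat c_i}}f-\E_\theta f\bigr|\le4\kappa\rho,\qquad|\E_\theta f-\E_{\hat\theta}f|\le4\rho .
\end{equation}
The sum is at most $8\kappa\rho=\eps$.
\end{proof}

\begin{theorem}[One sample per site]\label{thm:main}
In either regime, let $\eps,\beta\in(0,1)$. Run Algorithm~\ref{alg} with the parameters~\eqref{eq:params} and
\[
\alpha=\frac{r^2}{1500\,\kappa\sigma^2L},
\]
where $L\ge\log(5nT/\beta)$. Some $L=\mathcal O(\log(n\kappa\sigma\Delta/(\eps\beta)))$ satisfies this condition. With probability at least $1-\beta$, the algorithm returns a proper $\lambda$ with $R_\gamma(\lambda)\le\eps$, no later than iteration
\[
T=\mathcal O\Bigl(n^3\kappa^6\sigma^2L\Bigl(\frac{\kappa\Delta}{\eps^4}+\frac{\sigma}{\eps^3}\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
While all tracking errors are at most $r$, every step after the warm-up lowers $F$ by $\delta\rho/2$. This cannot continue past iteration $T$. When $r/2\le Y_i^t\le r$, the contraction in Lemma~\ref{lem:track} outweighs both noise and drift. An exponential moment bound then shows that an error is unlikely to cross $r$. Appendix~\ref{app:main} gives the full proof.
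\end{proof}

\begin{theorem}[Exact moments]\label{thm:exact}
In either regime, run Algorithm~\ref{alg} with exact moments, $\alpha=1/\kappa$ and the parameters~\eqref{eq:params}. It returns a proper $\lambda$ with $R_\gamma(\lambda)\le\eps$, no later than iteration
\[
T=\mathcal O\Bigl(n\kappa^4\Bigl(\frac{\kappa\Delta}{\eps^2}+\frac\sigma\eps\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Now $W\le(1-\alpha/\kappa)Y_i^t$, so~\eqref{eq:track} gives $Y_i^{t+1}\le(1-\alpha/\kappa)r+\alpha r/(8\kappa)\le r$. With Lemma~\ref{lem:descent}, induction shows that every iteration is good. Since $F\ge0$, at most $2\Delta/(\delta\rho)$ steps follow the warm-up. Lemma~\ref{lem:stop} finishes the proof.
\end{proof}

\begin{remark}[Reading the bounds]
For general sites, both bounds are polynomial in $n,d,w,1/\gamma$ and $1/\eps$. For bounded sites, they concern the unmodified residual $R_0$, and $\kappa$ depends only on $w$. At fixed $w$ they become $\tilde{\mathcal O}(n^4d^2\eps^{-4}+n^3d^3\eps^{-3})$ and $\mathcal O(n^2\eps^{-2}+nd\eps^{-1})$. In that regime, rejection sampling from the cavity produces a tilted sample with at most $e^w$ likelihood evaluations on average. Likelihood values are then the only oracle needed.
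\end{remark}

\section{Log-concave sites}

For convex $\ell_i$, the cavities at a nearly stationary point stay uniformly away from the boundary of $\Theta$. The mixture then changes the equations only slightly, and we recover the unmodified residual.

\begin{theorem}[Log-concave sites]\label{thm:convex}
Let Assumptions~\ref{as:growth} and~\ref{as:convex} hold. Run Algorithm~\ref{alg} as in Theorem~\ref{thm:main}, in the general regime, with
\[
\gamma=\frac{\eps}{6000\,n^6G^6S},\qquad G:=6w\sqrt{1+S}.
\]
With probability at least $1-\beta$, it returns a proper $\lambda$ with $R_0(\lambda)\le3\eps$ within $\mathrm{poly}(n,d,w,1/\eps)\log(2/\beta)$ iterations. With exact moments and the parameters of Theorem~\ref{thm:exact}, the same holds deterministically.
\end{theorem}

\begin{proof}[Proof sketch]
Integration by parts bounds the precision of $q_\theta$ independently of $\gamma$. The Brascamp--Lieb inequality shows that each site precision is positive semidefinite up to an error of order $\sqrt\gamma$. Every cavity therefore keeps half of the prior precision, and its share of the mixture changes the residual by $\mathcal O(\gamma)$. Appendix~\ref{app:convex} gives the full proof.
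\end{proof}

\section{Discussion and Conclusion}

\paragraph{What we showed.}
Approximate EP fixed points can be found by a single-loop method with one sample per site per iteration, for bounded sites and for log-concave sites. For arbitrary sites of quadratic growth, a fixed point need not exist. The same method then solves an arbitrarily small perturbation of the EP equations in polynomially many iterations.

\paragraph{The role of damping.}
Conventional damping slows the sites and their product by the same factor. Our analysis needs two rates. The sites average noise at rate $\alpha$, while the global approximation moves by only $\delta\ll\alpha r$ per iteration. This is the balance between variance and drift of \citet{Chayti2025}, applied to an inverse moment map.

\paragraph{Limitations and future directions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Scope.} The theorems concern Algorithm~\ref{alg}. They do not show that classical EP converges, and they do not measure how well a fixed point approximates $\pi$.
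\item \textbf{Exponents.} The polynomials have high degree, especially in Theorem~\ref{thm:convex}, where $\gamma$ depends on $\eps$. The stated parameters are too conservative for practice. We give no lower bound and no experiments.
\item \textbf{Hard constraints.} Assumption~\ref{as:growth} excludes likelihoods that vanish, such as noiseless step functions.
\item \textbf{Sampling.} By coupling, samplers with total variation error $\beta/(nT)$ add at most $\beta$ to the failure probability. Using a single Markov chain transition per iteration would need a new tracking lemma.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Write $z=z_\theta$ and $f=b^\top z+z^\top Bz$ up to a constant. Let $A(\theta)=\log\int e^\theta$, using representatives without constant term.

\medskip\noindent\textbf{(i)} The second and third derivatives of $A$ along $f$ are the cumulants $\|f\|_\theta^2$ and $6b^\top Bb+8\tr B^3$. If $\|f\|_\theta=1$ and $y=2\|B\|_F^2\in[0,1]$, the third derivative is at most $\sqrt{y/2}\,(6-2y)\le2\sqrt2$ in absolute value. Moreover, $A\to\infty$ at the boundary of $\Theta$. So $2A$ is a standard self-concordant function, with local norm $\sqrt2\|\cdot\|_\theta$.

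For such a function, a point at local distance $a<1$ lies in the domain, and the local norms at the two points agree up to a factor $1/(1-a)$ \citep[Theorems 4.1.5 and 4.1.6]{Nesterov2004}. Finally, $1/(1-\sqrt2s)\le1+3s$ for $s\le1/4$.

\medskip\noindent\textbf{(ii)} Under any Gaussian, write $g=\|M'z'+b'\|^2$ with $z'$ standard normal. Then
\[
\Var g=4\|M'^\top b'\|^2+2\|M'^\top M'\|_F^2\le2\bigl(\|M'\|_F^2+\|b'\|^2\bigr)^2=2(\E g)^2 .
\]
For $\|v\|_\theta=1$ and $s\le1/4$, part (i) and Cauchy--Schwarz give $\frac{d}{ds}\E_{\theta+sv}g\le\sqrt2(1+3s)\E_{\theta+sv}g$. The integral of $\sqrt2(1+3s)$ over $[0,1/4]$ is less than $\log2$.

\medskip\noindent\textbf{(iii)} Both variances are sums over blocks, so we may assume there is one block. Under $q_c$, we have $z\sim\mathcal N(\nu,C)$ with $\|C\|\le a$ and $\|\nu\|^2\le a$. Thus
\[
\|f\|_c^2=\|C^{1/2}(b+2B\nu)\|^2+2\|C^{1/2}BC^{1/2}\|_F^2\le2a\|b\|^2+10a^2\|B\|_F^2\le5a^2\|f\|_\theta^2 .
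\]

\noindent\textbf{(iv)} Let $z\sim\mathcal N(\nu,C)$ under $q_c$, and let $s_j$ be the eigenvalues of $C$. Then $2\KL(q_c\|q_\theta)=\|\nu\|^2+\sum_j(s_j-1-\log s_j)$. Each summand is at least $\max\{0,s_j/2-1\}$. Hence $\|C\|+\|\nu\|^2\le4k+2$ and $\tr C+\|\nu\|^2\le4k+2d$.

\medskip\noindent\textbf{(v)} Let $\|f\|_\theta=1$ and $\bar f=f-\E_\theta f$. Taylor's formula for $A$ and part (i) give $\log\E_\theta e^{\pm\bar f/4}\le\frac1{32}(7/4)^2<0.1$. By Markov's inequality, $p(|\bar f|>s)\le2e^{u+0.1-s/4}\le e^{u+1-s/4}$. \qed

\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

\textbf{Step 1 (compare the metrics).}
The mixture $p^{\gamma'}_{i,c^*}$ matches the moments of $q_\theta$ on $\Q$. By~\eqref{eq:minor}, every nonnegative block-diagonal quadratic $g$ satisfies
\begin{equation}\label{eq:wide}
\E_{c^*}g\le\E_\theta g/\omega .
\end{equation}
Since $1/\omega\le N$, Lemma~\ref{lem:gauss}(iii) gives $\|f\|_{c^*}\le\sqrt5N\|f\|_\theta$. In particular, $\|c-c^*\|_{c^*}\le\sqrt5N/\kappa\le1/4$, and so $c\in\Theta$.

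Next, $\KL(q_\theta\|q_{c^*})\le N$. Lemma~\ref{lem:gauss}(iv), with the roles of the two Gaussians exchanged, gives $\|f\|_\theta\le6\sqrt5N\|f\|_{c^*}$. Passing from $c^*$ to $c$ costs a factor of at most $7/4$, so
\begin{equation}\label{eq:equiv}
\frac{\|f\|_\theta}{24N}\le\|f\|_c\le4N\|f\|_\theta .
\end{equation}

\noindent\textbf{Step 2 (change of measure).}
By~\eqref{eq:wide} and Lemma~\ref{lem:gauss}(ii), $\E_c\|x\|^2\le2S/\omega$ and $\E_c\|z_\theta\|^2\le2dN$. Hence $\E_c\ell_i\le2N$ in both regimes. Jensen's inequality gives $Z_i(c)\ge e^{-2N}$, and so $p_{i,c}\le e^{2N}q_c$. By Lemma~\ref{lem:gauss}(v) and~\eqref{eq:equiv}, under either $p_{i,c}$ or $q_c$,
\begin{equation}\label{eq:tail}
|f(x)-\E_cf|\lest16N(2N+1+X)\|f\|_\theta .
\end{equation}

\noindent\textbf{Step 3 (curvature and noise).}
By~\eqref{eq:tail}, both variances in $H^{\gamma'}_{i,c}[f]$ are at most $256N^2(2N+3)^2\|f\|_\theta^2\le6400N^4\|f\|_\theta^2$. By~\eqref{eq:minor} and~\eqref{eq:equiv}, $H^{\gamma'}_{i,c}[f]\ge\|f\|_\theta^2/(576N^3)$. This proves (a).

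Apply~\eqref{eq:tail} to $f=\|z_\theta\|^2$, whose norm is $\sqrt{2d}$. With~\eqref{eq:kernel}, we obtain (b):
\[
\|K_\theta(x)\|_\theta\lest\sqrt d+2dN+48\sqrt{2d}\,N^2(1+X)\le\sigma(1+X).
\]

\noindent\textbf{Step 4 (sensitivity).}
Let $M$ represent $H^{\gamma'}_{i,c^*}$ in the inner product $\langle\cdot,\cdot\rangle_\theta$. Differentiating the moment equation gives
\[
M\,dc^*=d\theta+\bigl(\E_{p_{i,c^*}}K_\theta-\E_{c^*}K_\theta\bigr)\,d\gamma' .
\]
Thus $\partial_\theta\lambda_i^*=I-M^{-1}$, which has norm at most $\kappa$ by (a). The bracket has norm at most $4\sigma$ by (b). This proves (c). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use a drift argument in the style of \citet{Hajek1982}.

\medskip\noindent\textbf{Step 1 (stopping time).}
Let $\tau$ be the first iteration at which the algorithm returns or some $Y_i^t$ exceeds $r$. The parameter $\theta^t$ is constant during the warm-up. By Lemma~\ref{lem:descent} and induction, every $t<\tau$ is good and $F(\theta^\tau)\le\Delta$. Since $F\ge0$, we have $\tau\le T$ surely. By Lemma~\ref{lem:stop}, it suffices to show that $\mathbb P(Y_i^\tau>r)\le\beta/n$ for each $i$.

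\medskip\noindent\textbf{Step 2 (increments).}
Fix $i$ and drop it from the notation. In Steps 2 and 3, condition on $\mathcal F_t$ on the event $t<\tau$. By~\eqref{eq:track}, $Y^{t+1}\le Y^t+J$, where
\[
J:=(1+3\delta)(W-Y^t)+a,\qquad a:=\frac{\alpha r}{8\kappa}.
\]
Since $|W-Y^t|\le\alpha\|K\|_{\theta^t}$, we have $|J|\lest b(1+X)$ with $b:=2\alpha\sigma$.

Suppose that $Y^t\ge r/2$. The choice of $\alpha$ gives $5\alpha^2\sigma^2\le\alpha(Y^t)^2/(2\kappa)$. Using~\eqref{eq:contract} and $\E(1+X)^2=5$,
\[
\E W^2\le\Bigl(1-\frac\alpha\kappa\Bigr)^2(Y^t)^2+5\alpha^2\sigma^2\le\Bigl(1-\frac{\alpha}{2\kappa}\Bigr)^2(Y^t)^2 .
\]
Hence $\E W-Y^t\le-2a$, and $\E J\le-a$.

\medskip\noindent\textbf{Step 3 (exponential moments).}
Put $\vartheta:=a/(22b^2)=r/(704\kappa\alpha\sigma^2)$. Then $\vartheta b\le1/2$ and $\vartheta r/2\ge L$. We use
\[
e^y\le1+y+\tfrac12y^2e^{|y|},\qquad\E\bigl[(1+X)^2e^{(1+X)/2}\bigr]=26\sqrt e<44,\qquad\E e^{(1+X)/2}=2\sqrt e<4 .
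\]
If $Y^t\ge r/2$, then $\E e^{\vartheta J}\le1-\vartheta a+22\vartheta^2b^2=1$. If $Y^t<r/2$, then $\E e^{\vartheta Y^{t+1}}\le4e^{\vartheta r/2}$. In both cases,
\[
\E\bigl[e^{\vartheta Y^{t+1}}\mid\mathcal F_t\bigr]\le e^{\vartheta Y^t}+4e^{\vartheta r/2}.
\]

\noindent\textbf{Step 4 (telescope).}
Summing up to $\tau$, with $Y^0=0$, gives $\E e^{\vartheta Y^\tau}\le1+4Te^{\vartheta r/2}$. Markov's inequality yields
\[
\mathbb P(Y^\tau>r)\le5Te^{-\vartheta r/2}\le5Te^{-L}\le\beta/n .
\]
Finally, $r=\eps/(64n\kappa)$, so $1/\delta=\mathcal O(n^3\kappa^6\sigma^2L/\eps^3)$. Substituting this into~\eqref{eq:params} gives the bound on $T$. That bound is linear in $L$, so a logarithmic $L$ is admissible. \qed

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

The iteration count follows from Theorems~\ref{thm:main} and~\ref{thm:exact}, because $S$ and $G$ do not depend on $\gamma$. Suppose the algorithm returns at a good iteration, with lagged parameter $\theta$. Then
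\begin{equation}\label{eq:near}
\E_\theta\|x\|^2\le S,\qquad\|\mathcal T(\theta)-\theta\|_\theta\le\rho+nr\le2\rho,\qquad\rho\le\gamma .
\end{equation}
Write $p_i=p_{i,c_i^*}$. In Steps 1--4, we fix one block and restrict the following vectors and matrices to it. Let $q_\theta$ have mean $m$, covariance $\Sigma$ and precision $\Lambda$. Write $\nabla\lambda_i^*(x)=a_i-P_i(x-m)$. The matched cavity then has precision $\Lambda_i=\Lambda-P_i$ and mean $m+y_i$, where $y_i=-\Lambda_i^{-1}a_i$.

\medskip\noindent\textbf{Step 1 (integration by parts).}
Apply the subgradient inequality at $x$, with a step of length $1+\|x\|$ in the direction of the subgradient. With Assumption~\ref{as:growth}, this gives $\|\nabla\ell_i(x)\|\le4w(1+\|x\|)$ almost everywhere. By moment matching, $(1-\gamma)\E_{p_i}\|\nabla\ell_i\|^2\le32w^2(1+S)\le G^2$.

Let $g$ be an affine vector field on the block. The densities $p_i$ and $q_{c_i^*}$ are locally Lipschitz and have Gaussian decay. Integrating by parts in each gives
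\[
\E_{p^\gamma_{i,c_i^*}}\bigl[g^\top\nabla c_i^*+\operatorname{div}g\bigr]=(1-\gamma)\E_{p_i}\bigl[g^\top\nabla\ell_i\bigr].
\]
The integrand on the left is a quadratic on the block, so its expectation may be taken under $q_\theta$. Subtracting the identity $\E_\theta[g^\top\nabla\theta+\operatorname{div}g]=0$, we find
\[
\E_\theta\bigl[g^\top\nabla\lambda_i^*\bigr]=-(1-\gamma)\E_{p_i}\bigl[g^\top\nabla\ell_i\bigr].
\]
By Cauchy--Schwarz and moment matching, the right side is at most $G(\E_\theta\|g\|^2)^{1/2}$ in absolute value. Taking $g=v$ and $g=(v'^\top z_\theta)\,v$ for unit vectors $v,v'$ gives
\[
\|a_i\|\le G,\qquad\|P_i\Sigma^{1/2}\|\le G .
\]

\noindent\textbf{Step 2 (bound the global precision).}
By~\eqref{eq:fisher} and~\eqref{eq:near},
\begin{equation}\label{eq:prec}
(1-3\rho)\Lambda\preceq I+\sum_jP_j\preceq(1+3\rho)\Lambda .
\end{equation}
Let $v$ be a unit eigenvector for the largest eigenvalue $s$ of $\Lambda$. Step 1 gives $v^\top P_jv\le G\sqrt s$, so $s/2\le1+nG\sqrt s$. Hence $\Lambda\preceq\Gamma I$, with $\Gamma:=9n^2G^2$.

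\medskip\noindent\textbf{Step 3 (site precisions are almost nonnegative).}
For unmixed EP, nonnegativity is a known consequence of log-concavity \citep{Seeger2008}. We use the fact that reweighting a Gaussian by a log-concave function does not increase its covariance in the semidefinite order \citep{BL1976}. The covariance of the mixture is therefore
\[
\Sigma=(1-\gamma)\Cov(p_i)+\gamma\Lambda_i^{-1}+\frac{\gamma}{1-\gamma}\,y_iy_i^\top\preceq\bigl(1+2\gamma\,y_i^\top\Lambda_iy_i\bigr)\Lambda_i^{-1}.
\]
Here $y_i^\top\Lambda_iy_i=-a_i^\top y_i\le G\|y_i\|$, and $\gamma\|y_i\|^2\le\tr\Sigma\le S$. With $\zeta:=2G\sqrt{\gamma S}$, we get $\Lambda_i\preceq(1+\zeta)\Lambda$. Equivalently, $P_i\succeq-\zeta\Lambda$.

\medskip\noindent\textbf{Step 4 (bound the cavities).}
The choice of $\gamma$ ensures that $n\zeta\Gamma\le1/4$ and $3\rho\Gamma\le1/4$. By~\eqref{eq:prec},
\[
\Lambda_i\succeq I+\sum_{j\ne i}P_j-3\rho\Lambda\succeq I-(n\zeta+3\rho)\Lambda\succeq\tfrac12I .
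\]
So $\|y_i\|\le2G$. A block of size $k$ contributes $\tr(\Lambda\Lambda_i^{-1})+y_i^\top\Lambda y_i\le2\Gamma k+4\Gamma G^2\le5\Gamma G^2k$ to $\E_{c_i^*}\|z_\theta\|^2$. Summing over blocks gives $\E_{c_i^*}\|z_\theta\|^2\le V:=45n^2G^4d$.

\medskip\noindent\textbf{Step 5 (remove the mixture).}
Use the notation of Lemma~\ref{lem:stop}. Lemmas~\ref{lem:cond} and~\ref{lem:gauss}(ii) give $\E_{\hat c_i}\|z_\theta\|^2\le2V$. For $\|f\|_{\hat\theta}\le1$, \eqref{eq:kernel} and~\eqref{eq:final} imply
\[
|\E_{\hat c_i}f-\E_{\hat\theta}f|\le2(2V+\sqrt d)+4\rho\le7V .
\]
Hence $(1-\gamma)R_0\le R_\gamma+7\gamma V$, and so $R_0\le2\eps+14\gamma V\le3\eps$. \qed

\section{Proof of Proposition~\ref{prop:none}}\label{app:none}

Suppose there is a fixed point, with $q_\theta=\mathcal N(m,v)$ and $c_1=hx-\frac12\Lambda x^2$. The first tilted distribution is normalizable only if $\Lambda>0$, or $\Lambda=0$ and $|h|<2$. Since $c_1+c_2=\theta+\theta^0$, the second cavity has coefficients
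\[
h'=m/v-h,\qquad\Lambda'=1+1/v-\Lambda .
\]
As $\ell_2$ is bounded, we must have $\Lambda'>0$.

\medskip\noindent\textbf{Step 1 (the fixed point is symmetric).}
The Laplace density is a scale mixture of centred Gaussians. So $\int e^{hx-\Lambda x^2/2-2|x|}\,dx$ is a positive mixture of the functions $e^{sh^2/2}$ with $s>0$. Its logarithm is therefore $\psi(h^2/2)$, where $\psi'>0$ and $\psi''\ge0$.

Matching the first site gives $m=h\psi'$ and $v=\psi'+h^2\psi''\ge\psi'$. If $h\ne0$, it follows that $hm>0$ and $hh'\le0$. But $\ell_2$ is even, so matching the second site forces $m$ to have the sign of $h'$. Hence $h=0$, and then $m=h'=0$.

\medskip\noindent\textbf{Step 2 (constraints from the first site).}
The first tilted distribution has second moment at most that of the Laplace density, so $v\le1/2$. Integration by parts under this distribution gives $1=\Lambda v+2\E|x|\le\Lambda v+2\sqrt v$. Thus $\Lambda'\le1+2/\sqrt v$.

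\medskip\noindent\textbf{Step 3 (contradiction from the second site).}
The weight $e^{-\ell_2}$ is nondecreasing in $|x|$, so $v\ge1/\Lambda'$. With Step 2, this gives $v+2\sqrt v\ge1$. Hence $\sqrt v\ge\sqrt2-1$ and $\Lambda'<6$.

The second cavity therefore gives $\{|x|\ge1\}$ probability at least $\mathbb P(|\mathcal N(0,1)|\ge\sqrt6)>0.01>e^{-5}$. After tilting, this set has probability greater than $1/2$. So $v>1/2$, which contradicts Step 2. \qed

\end{document}
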